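\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{The distance to uncontrollability of a fourth order degenerate parabolic equation with one boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a one-dimensional fourth-order degenerate/singular parabolic equation that is known to be null controllable, in every time $T$, by a single control at the degenerate endpoint. We show that this property is unstable. For small $T$ we construct a smooth potential $V(x,t)$, supported in any prescribed interval and of size $O(\exp(-cT^{-1/3}))$ in every $C^l$ norm, in whose presence no nonzero nonnegative datum can be steered to zero. Conversely, for small $T$ null controllability survives every measurable potential of size at most $\exp(-CT^{-1/3})$ in the supremum norm, which is weighted at the degenerate endpoint when the Bessel index is large. Thus the exponent $1/3$ is sharp; the constants $c$ and $C$ are not matched. The example comes from a positive conserved quantity. The converse comes from an interpolation problem in a weighted Bergman space, which bounds the state and the source term with the same weight.
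\end{abstract}

\section{Introduction and main results}

This paper asks how large a potential can be added to a fourth-order parabolic equation before one boundary control ceases to be enough. For the heat equation the question does not arise, since Carleman estimates give null controllability with one control for every bounded potential $V(x,t)$ and every time \cite{FI}. For fourth-order equations, Carleman estimates use two controls at the same endpoint \cite{CM} or a distributed control \cite{GK}. The results with a single control, such as \cite{Cerpa,CGM,LM}, rely on the moment method of Fattorini and Russell \cite{FR} and concern coefficients independent of time. Galo-Mendoza \cite{Galo} obtained such a result for an equation that is degenerate and singular at the controlled endpoint. We determine how far his theorem extends to potentials depending on $x$ and $t$.

The closest earlier results are the following. For the linear Kuramoto--Sivashinsky equation, one control fails at certain critical values of a constant coefficient \cite{Cerpa,CGM}; these values do not depend on the control time. The source term method of \cite{LTT} (see also \cite{Marbach}) gives local null controllability of the nonlinear equation with one control \cite{Tak}. It requires the source to vanish faster than the state at the final time, so it does not absorb a linear term $Vu$, however small. The perturbation theory of \cite{ELT} requires the perturbation to act on the reachable space, which for the heat equation consists of holomorphic functions.

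Let $T>0$, $Q:=(0,1)\times(0,T)$, and
\begin{equation}\label{param}
0\le\alpha<2,\qquad \beta\in\R,\qquad \mu<\tfrac14(1-\alpha-\beta)^2,\qquad r\in\{0,1\}.
\end{equation}
As in \cite{Galo}, set
\[
\A u:=-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\frac{\mu}{x^{2-\alpha}}u,\qquad
\kappa:=\frac{2-\alpha}{2},\qquad \nu:=\frac1\kappa\sqrt{\tfrac14(1-\alpha-\beta)^2-\mu},
\]
and $\gamma:=(1-\alpha-\beta)/2-\kappa\nu$. Put $\ell=0$ if $\alpha+\beta\le1$ and $\ell=1$ otherwise. For $u_0$ in $H:=L^2((0,1);x^\beta dx)$, whose norm we write $\|\cdot\|$, we study
\begin{equation}\label{problem}
\left\{\begin{aligned}
&u_t+\A^2u+V(x,t)u=0&&\text{in }Q,\\
&\big(x^{\ell-\gamma}\partial_x^\ell\A^ru\big)(0,t)=f(t),\qquad
\big(x^{\ell(\alpha+\beta-1)/2}\A^{1-r}u\big)(0,t)=0&&\text{on }(0,T),\\
&u(1,t)=\A u(1,t)=0&&\text{on }(0,T),\\
&u(x,0)=u_0(x)&&\text{on }(0,1).
\end{aligned}\right.
\end{equation}
The boundary conditions are understood in the weak sense of \cite{Galo}, recalled in Section \ref{sec2}. The system is \emph{null controllable at time $T$} if every $u_0\in H$ admits $f\in L^2(0,T)$ with $u(T)=0$. For $V=0$ this holds for all $T>0$, by \cite{Galo}.

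When $\nu$ is large, controlled solutions are too singular at $x=0$ to belong to $H$. To keep $Vu$ in $H$, we fix
\begin{equation}\label{mcond}
m\ge0,\qquad m>\nu-1-2r,
\end{equation}
and consider real measurable potentials with
\[
\|V\|_\rho:=\|V/\rho\|_{L^\infty(Q)}<\infty,\qquad \rho(x):=x^{\kappa m}.
\]
If $\nu<1+2r$ one may take $m=0$, and all bounded potentials are allowed. By analogy with a notion from finite-dimensional control \cite{Eising}, we define the \emph{distance to uncontrollability}
\[
\D(T):=\inf\big\{\|V\|_\rho:\ \text{system (\ref{problem}) is not null controllable at time }T\big\}.
\]

\begin{theorem}\label{T1}
Assume (\ref{param}) and (\ref{mcond}). There are $c,C>0$, depending only on $\nu,r,m$, such that the following holds for every $T>0$, with $N:=(\kappa^4T)^{-1/3}$.
\begin{enumerate}
\item \textbf{Existence of a control.} If $\|V\|_\rho\le c\kappa^4\e^{-CN}$, then every $u_0\in H$ is steered to zero at time $T$ by a control with $\|f\|_{L^2(0,T)}\le C'\e^{CN}\|u_0\|$, where $C'=C'(\alpha,\beta,\mu,r,m)$.
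\item \textbf{Bounds of the distance.} One has
\[
c\,\kappa^4\,\e^{-CN}\le\D(T)\le C\kappa^4\,\e^{-cN}.
\]
\end{enumerate}
\end{theorem}

The upper bound comes from the next example. It shows that neither smoothness nor a small support of the potential improves the exponent.

\begin{theorem}\label{T2}
Assume (\ref{param}) and let $I\subset(0,1)$ be a compact interval of positive length. There are positive constants $T_1$, $c$ and $C_l$ $(l\ge0)$, depending on $\alpha,\beta,\mu,r,I$, such that for each $T\in(0,T_1]$ there is a real $V\in C^\infty(\overline Q)$ with these properties.
\begin{enumerate}
\item \textbf{Size of the potential.} $V$ vanishes for $x\notin I$, and $\|V\|_{C^l(\overline Q)}\le C_l\exp(-cT^{-1/3})$ for all $l\ge0$.
\item \textbf{A conserved quantity.} There is a smooth function $\varphi>0$ on $(0,1)\times[0,T]$ such that, for every $u_0\in H$ and $f\in L^2(0,T)$, the pairing $\langle u(t),\varphi(t)\rangle$, which extends $\int_0^1u\varphi\,x^\beta dx$, is independent of $t$.
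\item \textbf{Lack of controllability.} No $u_0\ge0$ with $u_0\ne0$ can be steered to zero at time $T$, even approximately.
\end{enumerate}
\end{theorem}

We are not aware of earlier versions of these bounds even for $\alpha=\beta=\mu=r=m=0$, that is, for
\[
u_t+u_{xxxx}+Vu=0,\qquad u(0,t)=f(t),\qquad u_{xx}(0,t)=u(1,t)=u_{xx}(1,t)=0 .
\]

\begin{remark}
For $V$ defined on $(0,1)\times(0,\infty)$, let $T_0(V)$ be the infimum of the times at which (\ref{problem}) is null controllable. Null controllability at one time implies it at all later times. Hence, for fixed parameters and small $\varepsilon>0$, Theorem \ref{T1} gives
\[
\frac{c}{|\log\varepsilon|^{3}}\le\sup_{\|V\|_\rho\le\varepsilon}T_0(V)\le\frac{C}{|\log\varepsilon|^{3}} .
\]
So arbitrarily small potentials create a positive minimal time. In particular, no Carleman estimate that absorbs bounded potentials can prove the theorem of \cite{Galo}.

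If $T,\nu,r,m$ are fixed and $\alpha\to2^-$, then $\log(1/\D(T))$ has exact order $(2-\alpha)^{-4/3}$. We make no claim of uniformity as $\nu\to\infty$.
\end{remark}

The rest of the paper runs as follows. Section \ref{sec2} defines the weak solutions and proves the resolvent estimates behind their existence. Section \ref{sec3} constructs controls in the presence of a source term; its Proposition \ref{key} is the main step towards the lower bound. Section \ref{sec4} proves both theorems. Section \ref{sec5} discusses the cost when $V=0$ and shows that a second control at $x=1$ does not remove the obstruction. The Appendix lists the properties of Bessel functions that we use.

\section{Functional setting and well-posedness}\label{sec2}

Let $j_k$ be the $k$-th positive zero of $J_\nu$. The functions
\[
\Phi_k(x):=\frac{(2\kappa)^{1/2}}{|J_\nu'(j_k)|}\,x^{(1-\alpha-\beta)/2}J_\nu(j_kx^\kappa),\qquad k\ge1,
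\]
form an orthonormal basis of $H$, and $\A\Phi_k=\lambda_k\Phi_k$ with $\lambda_k=\kappa^2j_k^2$; see \cite[Sections 2 and 5]{Galo}. For $s\in\R$, let $\HH^s$ be the space of series $u=\sum u_k\Phi_k$ with $\|u\|_{\HH^s}^2:=\sum\lambda_k^{2s}|u_k|^2<\infty$. We allow complex coefficients and use the bilinear pairing $\langle u,\psi\rangle:=\sum u_k\psi_k$. For real data, real controls are recovered by taking real parts. On these spaces we have the diagonal operators
\[
L:=\A^2,\qquad S(t):=\e^{-tL},\qquad R(z):=(L-z)^{-1},
\]
and we write $\Lambda_k:=\lambda_k^2$.

For $V=0$, the weak formulation of \cite{Galo}, tested against $\Phi_k$, reads $u_k'+\Lambda_ku_k=b_kf$. The coefficients, computed in the Appendix of \cite{Galo}, are
\[
b_k=c_*\,j_k^{2-2r}d_k,\qquad d_k:=\frac{\sqrt2\,(j_k/2)^\nu}{\Gamma(\nu+1)|J_\nu'(j_k)|},
\]
where $c_*=c_*(\alpha,\beta,\mu,r)\neq0$. We fix $s:=\nu+2$. By (\ref{zeros}), both $b:=\sum b_k\Phi_k$ and $d:=\sum d_k\Phi_k$ belong to $\HH^{-s}$.

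Every $\HH^{\sigma}$ contains $C_c^\infty(0,1)$. For $u\in\HH^{-s}$ and $y\in H$ we write $\rho u=y$ if $\langle u,\rho\psi\rangle=\langle y,\psi\rangle$ for all $\psi\in C_c^\infty(0,1)$. In that case we put $Vu:=(V/\rho)\,y$. For $u\in H$ these are the usual products.

\begin{definition}
A weak solution of (\ref{problem}) is a function $u\in C([0,T];\HH^{-s})$ such that $\rho u\in L^2(0,T;H)$ and
\begin{equation}\label{duhamel}
u(t)=S(t)u_0+\int_0^tS(t-t')\big(g(t')+bf(t')\big)\,dt',\qquad 0\le t\le T,
\end{equation}
with $g=-Vu$.
\end{definition}

\subsection{Normalization}
The change of variables
\[
\tilde x=x^\kappa,\qquad \tilde t=\kappa^4t,\qquad \tilde u=\kappa^{-1/2}x^{(\alpha+\beta-1)/2}u,\qquad \tilde V=\kappa^{-4}V,\qquad \tilde f=c_*\kappa^{-4}f
\]
is unitary from $H$ onto $L^2((0,1);\tilde x\,d\tilde x)$ and preserves positivity. It reduces both theorems to the case
\[
H=L^2((0,1);x\,dx),\qquad \A=-\partial_x^2-\frac1x\partial_x+\frac{\nu^2}{x^2},\qquad \kappa=c_*=1,\qquad\rho=x^m,
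\]
which we assume from now on. Then $\Lambda_k=j_k^4$, $b=\A^{1-r}d$, and by (\ref{zeros})
\begin{equation}\label{bk}
b_k\asymp k^p,\qquad p:=\nu+\tfrac52-2r>\tfrac12 .
\end{equation}
Unless stated otherwise, constants depend only on $\nu,r,m$, and $\asymp$ denotes two-sided bounds with such constants.

Let $\Sc$ be the set of $\psi\in C^\infty((0,1])$ such that $(\A^n\psi)(1)=0$ for all $n\ge0$ and, near $0$, $x^{-\nu}\psi(x)$ is an analytic function of $x^2$.

\begin{lemma}\label{trace}
The set $\Sc$ is contained in every $\HH^\sigma$, and on it the differential expression $\A$ agrees with the diagonal operator $\A$. For $\psi\in\Sc$,
\[
\langle d,\psi\rangle=\lim_{x\to0^+}x^{-\nu}\psi(x),\qquad \langle b,\psi\rangle=\lim_{x\to0^+}x^{-\nu}(\A^{1-r}\psi)(x).
\]
\end{lemma}
\begin{proof}
Since $\A x^a=(\nu^2-a^2)x^{a-2}$, the expression $\A$ preserves $\Sc$. The function $x(\psi\Phi_k'-\psi'\Phi_k)$ vanishes at both endpoints, so $\langle\A\psi,\Phi_k\rangle=\lambda_k\psi_k$. Iteration gives the first two assertions. By (\ref{product}), $|x^{-\nu}\Phi_k(x)|\le d_k$ and $x^{-\nu}\Phi_k(x)\to d_k$ as $x\to0$. Hence $\sum\psi_kx^{-\nu}\Phi_k(x)$ converges uniformly, which gives the first formula. Applying it to $\A^{1-r}\psi$ gives the second.
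\end{proof}

\subsection{Estimates of the resolvent}
By (\ref{zeros}), $\Lambda_{k+1}-\Lambda_k\ge ck^3$. Let $\Delta_k$ and $\Delta_k^*$ be the open discs with center $\Lambda_k$ and radii $\delta k^3$ and $2\delta k^3$. We fix $\delta>0$ so small that the $\Delta_k^*$ are pairwise disjoint and $2\delta k^3\le\Lambda_k/2$. Put
\[
\Pi:=\{\Re z>0\},\qquad \Omega:=\Pi\setminus\bigcup_k\Delta_k,\qquad X=X(z):=(1+|z|)^{1/4}.
\]
We have
\begin{equation}\label{gap}
|z-\Lambda_k|\ge c\max(X,k)^3\,(1+|X-j_k|),\qquad z\in\Omega,\ k\ge1 .
\end{equation}
If $|X-j_k|\le1$, this follows from $|z-\Lambda_k|\ge\delta k^3$. Otherwise it follows from $|X^4-j_k^4|\le1+|z-\Lambda_k|\le C|z-\Lambda_k|$.

\begin{lemma}\label{resolvent}
The function $z\mapsto\rho R(z)b$ is meromorphic on $\C$ with values in $H$, with poles only at the $\Lambda_k$. It is bounded on $\{\Re z\le-1\}$, and
\begin{equation}\label{res}
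\|R(z)\|_{H\to H}\le CX^{-3},\qquad\|\rho R(z)b\|\le CX^{p-3},\qquad z\in\Omega .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the half-plane $\Re z\le-1$.} If $\nu<1+2r$, then $p<7/2$ and $\|R(z)b\|^2\le\sum b_k^2/\Lambda_k^2<\infty$.

Suppose that $\nu\ge1+2r$. For $|\zeta|\ge1$ and $|\arg\zeta|\le3\pi/8$, set
\[
\widetilde K(x):=K_\nu(\zeta x)-\frac{K_\nu(\zeta)}{I_\nu(\zeta)}I_\nu(\zeta x).
\]
For $\psi\in C_c^\infty(0,1)$, variation of constants gives
\[
(\A+\zeta^2)^{-1}\psi\,(x)=\widetilde K(x)\int_0^xI_\nu(\zeta y)\psi(y)\,y\,dy+I_\nu(\zeta x)\int_x^1\widetilde K(y)\psi(y)\,y\,dy,
\]
because the right-hand side belongs to $\Sc$ and solves the equation. By Lemma \ref{trace}, $(\A+\zeta^2)^{-1}d$ therefore acts on $C_c^\infty(0,1)$ as the function
\[
G_\zeta(x):=\frac{(\zeta/2)^\nu}{\Gamma(\nu+1)}\widetilde K(x)=\frac{x^{-\nu}h_\nu(\zeta x)}{2^\nu\Gamma(\nu+1)}+O(1),\qquad h_\nu(\zeta):=\zeta^\nu K_\nu(\zeta).
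\]
The remainder is uniform in $\zeta$ and $x$, by (\ref{reflected}).

If $\Re z\le-1$, two fourth roots $\zeta_1,\zeta_2$ of $z$ lie in the above sector, and $\zeta_2^2=-\zeta_1^2$. By partial fractions, $R(z)b$ acts on $C_c^\infty(0,1)$ as
\[
\frac{G_{\zeta_1}+G_{\zeta_2}}2\quad\text{if }r=0,\qquad\qquad \frac{G_{\zeta_2}-G_{\zeta_1}}{2\zeta_1^2}\quad\text{if }r=1 .
\]
By (\ref{hnu}), this function is bounded by $Cx^{2r-\nu}$ in both cases. Finally, $x^{m+2r-\nu}\in H$ by (\ref{mcond}).

\emph{Step 2: continuation.} On $\{\Re z<-1\}$ the function $\rho R(z)b$ is bounded in $H$, and its pairings with $C_c^\infty(0,1)$ are holomorphic. So it is holomorphic with values in $H$. Differentiating at $z=-2$ shows that $\rho R(-2)^{i+1}b\in H$ for all $i\ge0$.

Choose the integer $n\ge0$ with $q:=p-4n\in[-\frac12,\frac72)$. Then $R(z)R(-2)^nb$ is meromorphic with values in $H$. The identity
\begin{equation}\label{expand}
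R(z)b=\sum_{i=0}^{n-1}(z+2)^iR(-2)^{i+1}b+(z+2)^nR(z)R(-2)^nb
\end{equation}
proves the first assertion of the lemma.

For $z\in\Omega$, (\ref{gap}) gives the first bound in (\ref{res}), and also
\[
\|R(z)R(-2)^nb\|^2\le C\sum_k\frac{k^{2q}}{\max(X,k)^6(1+|X-j_k|)^2}\le CX^{2q-6}.
\]
Indeed, the terms with $j_k\le X/2$ contribute at most $CX^{-8}X^{2q+2}$, since $2q\ge-1$. Those with $X/2<j_k<2X$ contribute at most $CX^{2q-6}$, since the $j_k$ are separated. The others contribute at most $C\sum_{j_k\ge2X}k^{2q-8}\le CX^{2q-7}$.

So the last term of (\ref{expand}) is $O(X^{p-3})$ in $H$. If $n\ge1$, the other terms multiplied by $\rho$ are $O(X^{4n-4})$, and $4n-4\le p-3$.
\end{proof}

\subsection{Existence and uniqueness of solutions}
\begin{proposition}\label{wp}
Let $u_0\in H$, $f\in L^2(0,T)$ and $g\in L^2(0,T;H)$. The function (\ref{duhamel}) belongs to $C([0,T];\HH^{-s})$ and
\begin{equation}\label{wpest}
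\|\rho u\|_{L^2(0,T;H)}\le C\e^T\big(\|u_0\|+\|g\|_{L^2(0,T;H)}+\|f\|_{L^2(0,T)}\big).
\end{equation}
If $\|V\|_\rho<\infty$, then (\ref{problem}) has a unique weak solution.
\end{proposition}
\begin{proof}
Continuity holds because $b\in\HH^{-s}$. The contributions of $u_0$ and $g$ to (\ref{wpest}) are bounded using $\|S(t)\|_{H\to H}\le\e^{-\Lambda_1t}$. If $u_0=0$ and $g=0$, extend $f$ by zero. Then
\[
\int_0^\infty\e^{zt}u(t)\,dt=R(z)b\int_0^\infty\e^{zt}f(t)\,dt,\qquad \Re z=-1,
\]
and (\ref{wpest}) follows from Lemma \ref{resolvent} and Plancherel's theorem.

Let $u^0$ be the function (\ref{duhamel}) with $g=0$. Through $y=\rho u$, weak solutions correspond bijectively to solutions $y\in L^2(0,T;H)$ of
\[
y(t)=\rho u^0(t)-\rho\int_0^tS(t-t')\,(V/\rho)(t')\,y(t')\,dt'.
\]
The $n$-th power of this Volterra operator has norm at most $(T\|V\|_\rho)^n/n!$. So there is exactly one solution.
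\end{proof}

\section{The interpolating families and their multipliers}\label{sec3}

We write $\hat g(z):=\int_0^\infty\e^{-z\tau}g(\tau)\,d\tau$. Both constructions in this section start from
\[
P(z):=\prod_{k\ge1}\Big(1-\frac z{\Lambda_k}\Big)=\J(\xi)\J(i\xi),\qquad \xi=\xi_1+i\xi_2:=z^{1/4},
\]
where $\J$ is defined in (\ref{product}) and powers take their principal values. By (\ref{zeros})--(\ref{IK}),
\begin{equation}\label{Pest}
|P(z)|\le CX^{-2\nu-1}\e^{\xi_1+|\xi_2|},\qquad |P'(\Lambda_k)|\asymp k^{-2\nu-4}\e^{j_k}.
\end{equation}

\subsection{Control of the initial datum}
The next lemma is a form of a known cost estimate, see \cite{Lissy}. We include a proof because we need data in $\HH^{-s}$.

\begin{lemma}\label{cost}
Let $0<T\le1$ and $N=T^{-1/3}$. There is a linear map $a\mapsto f$ from $\HH^{-s}$ to $L^2(0,T/2)$, of norm at most $C\e^{CN}$, such that
\[
S(T/2)a+\int_0^{T/2}S(T/2-t)\,bf(t)\,dt=0 .
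\]
\end{lemma}
\begin{proof}
Let $K:=162\e$, $n_0:=\lceil(4K/T)^{1/3}\rceil$ and $t_n:=K/\max(n,n_0)^4$. Then $n_0\le CN$ and $\sum t_n\le2K/n_0^3\le T/2$. Consider the entire function
\[
M(z):=\prod_{n\ge1}\frac{1-\e^{-t_nz}}{t_nz}.
\]
Its $n$-th factor is the mean of $\e^{-tz}$ over $0\le t\le t_n$. Hence $|M(z)|\le\max(1,\e^{-T\Re z/2})$ and $M(\Lambda_k)\ge\e^{-\Lambda_kT/2}$.

For $y\in\R$ put $n_1:=\lfloor3|y|^{1/4}\rfloor$. If $n_1\ge n_0$, each of the first $n_1$ factors of $M(iy)$ has modulus at most $2n_1^4/(K|y|)\le1/\e$. So in all cases $|M(iy)|\le\exp(n_0+1-3|y|^{1/4})$.

By (\ref{Pest}) and the Paley--Wiener theorem, there is $\theta_k\in L^2(0,T/2)$ with
\[
\hat\theta_k(z)=\frac{P(z)M(z)}{P'(\Lambda_k)M(\Lambda_k)(z-\Lambda_k)},\qquad
\|\theta_k\|_{L^2}\le C\e^{n_0}k^{2\nu+4}\e^{-j_k}\e^{\Lambda_kT/2}.
\]
Since $\hat\theta_k(\Lambda_l)=\delta_{kl}$, we may take $f(t):=-\sum_ka_kb_k^{-1}\e^{-\Lambda_kT/2}\theta_k(T/2-t)$. The factor $\e^{-j_k}$ makes this series converge, with the stated bound.
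\end{proof}

\subsection{Control of a source term without loss in the weight}
In this subsection $\tau\in(0,\infty)$ is the time remaining before the final time. For $N\ge1$ set
\[
\omega(z):=\e^{\sqrt{\Re z}/N},\qquad
w(\tau):=2\pi\int_0^\infty\e^{2\sqrt\sigma/N-2\sigma\tau}\,d\sigma,\qquad
\|g\|_w^2:=\int_0^\infty w(\tau)\|g(\tau)\|^2d\tau .
\]
Since $0\le2\sqrt\sigma/N\le\sigma\tau+1/(N^2\tau)$, we have
\begin{equation}\label{wbounds}
\frac\pi\tau\le w(\tau)\le\frac{2\pi}\tau\,\e^{1/(N^2\tau)} .
\end{equation}
Plancherel's theorem on each vertical line gives
\begin{equation}\label{zen}
\|g\|_w^2=\int_\Pi\omega^2\|\hat g\|^2\,dA,
\end{equation}
where $dA$ is area measure. This is the standard isometry into a weighted Bergman space, see \cite{JPP}.

Our second multiplier is $\exp(-z^{1/4}-z^{1/2}/N)$. Define
\[
E(z):=P(z)\,(1+z)^{(2\nu+2-p)/4}\exp\big(-\xi-\xi^2/N\big),\qquad z\in\Pi .
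\]

\begin{lemma}\label{mult}
With constants independent of $N\ge1$ and $k\geq1$,
\begin{align}
\omega(z)|E(z)|&\le C\e^{N/8}X^{1-p},&&z\in\Pi,\label{E1}\\
\omega(\Lambda_k)|E'(\Lambda_k)|&\asymp k^{-p-2},\label{E2}\\
\omega(z)&\asymp\big|\e^{\xi^2/N}\big|,&&z\in\Delta_k^*.\label{E3}
\end{align}
\end{lemma}
\begin{proof}
On $\Pi$ we have $|\xi_2|\le\xi_1\tan(\pi/8)$ and $\Re z=(\Re\xi^2)^2-4\xi_1^2\xi_2^2$. Therefore $\sqrt{\Re z}\le\Re\xi^2$ and $\frac45\xi_1^2\le\Re\xi^2\le\xi_1^2$. It follows that
\begin{equation}\label{concave}
2\xi_2^2\le\Re\xi^2-\sqrt{\Re z}=\frac{4\xi_1^2\xi_2^2}{\Re\xi^2+\sqrt{\Re z}}\le5\xi_2^2 .
\end{equation}
By (\ref{Pest}) and (\ref{concave}), $\omega|E|\le CX^{1-p}\exp(|\xi_2|-2\xi_2^2/N)$. The exponent is at most $N/8$, which proves (\ref{E1}). Estimate (\ref{E2}) follows directly from (\ref{Pest}). On $\Delta_k^*$ we have $|\xi_2|\le|\xi-j_k|\le\frac14(\Lambda_k/2)^{-3/4}\cdot2\delta k^3\le C$, so (\ref{concave}) gives (\ref{E3}).
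\end{proof}

\begin{proposition}\label{key}
Let $N\ge1$. To each $g\in L^2(0,\infty;H)$ with $\|g\|_w<\infty$ one can associate linearly a function $f\in L^2(0,\infty)$ such that
\[
v(\tau):=\int_\tau^\infty S(t-\tau)\big(g(t)+bf(t)\big)\,dt
\]
satisfies $v(0)=0$ and
\[
\|f\|_{L^2(0,\infty)}+\|\rho v\|_w\le C\e^{N/8}\|g\|_w,
\]
with $C$ independent of $N$.
\end{proposition}
\begin{proof}
\emph{Step 1: interpolation.} Write $g=\sum g_k\Phi_k$ and set
\[
\epsilon_k^2:=\int_{\Delta_k}\omega^2\|\hat g\|^2dA,\qquad c_k:=\frac{\hat g_k(\Lambda_k)}{b_kE'(\Lambda_k)} .
\]
By (\ref{zen}), $\sum\epsilon_k^2\le\|g\|_w^2$. The mean value property of $\e^{\xi^2/N}\hat g_k$ on $\Delta_k$ and (\ref{E3}) give $\omega(\Lambda_k)|\hat g_k(\Lambda_k)|\le Ck^{-3}\epsilon_k$. With (\ref{bk}) and (\ref{E2}) we obtain $|c_k|\le C\epsilon_k/k$, and so $\sum|c_k|\le C\|g\|_w$.

The series
\[
F(z):=-\sum_{k\ge1}c_k\frac{E(z)}{z-\Lambda_k}
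\]
therefore converges locally uniformly to a holomorphic function on $\Pi$, and
\begin{equation}\label{interp}
\hat g_k(\Lambda_k)+b_kF(\Lambda_k)=0,\qquad k\ge1 .
\end{equation}
By (\ref{gap}) and (\ref{E1}),
\begin{equation}\label{Fest}
\omega(z)|F(z)|\le C\e^{N/8}X^{-p-2}\|g\|_w,\qquad z\in\Omega .
\end{equation}
Since $\omega\ge1$ and $X\asymp k$ on $\Delta_k^*$, the maximum principle gives $|F|\le C\e^{N/8}X^{-p-2}\|g\|_w$ on all of $\Pi$. As $(p+2)/4>1/2$, $F$ belongs to the Hardy space $H^2(\Pi)$. Hence $F=\hat f$ with $\|f\|_{L^2(0,\infty)}\le C\e^{N/8}\|g\|_w$.

\emph{Step 2: the transform of the state.} The function $v$ is bounded and continuous with values in $\HH^{-s}$, and (\ref{interp}) says that $v(0)=0$. From $-v_k'+\Lambda_kv_k=g_k+b_kf$ we then get $\hat v(z)=R(z)(\hat g(z)+bF(z))$ away from the $\Lambda_k$. By Lemma \ref{resolvent},
\[
Y(z):=\rho R(z)\hat g(z)+F(z)\,\rho R(z)b
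\]
is meromorphic on $\Pi$ with values in $H$. For every $\psi\in C_c^\infty(0,1)$, the function $\langle Y,\psi\rangle=\langle\hat v,\rho\psi\rangle$ is holomorphic on $\Pi$. Therefore $Y$ has no poles.

\emph{Step 3: the weighted estimate.} By (\ref{res}) and (\ref{Fest}),
\[
\omega\|Y\|\le C\omega\|\hat g\|+C\e^{N/8}X^{-5}\|g\|_w\qquad\text{on }\Omega .
\]
The function $X^{-10}=(1+|z|)^{-5/2}$ is integrable on $\Pi$. Hence $\int_\Omega\omega^2\|Y\|^2dA\le C\e^{N/4}\|g\|_w^2$.

On $\Delta_k^*$ the function $\|\e^{\xi^2/N}Y\|^2$ is subharmonic, so its means over circles centered at $\Lambda_k$ increase with the radius. By (\ref{E3}),
\[
\int_{\Delta_k}\omega^2\|Y\|^2dA\le C\int_{\Delta_k^*\setminus\Delta_k}\omega^2\|Y\|^2dA .
\]
These annuli are disjoint subsets of $\Omega$. We conclude that
\[
\int_\Pi\omega^2\|Y\|^2dA\le C\e^{N/4}\|g\|_w^2 .
\]
In particular, $Y(\sigma+i\,\cdot)\in L^2(\R;H)$ for almost every $\sigma>0$. Pairing with $C_c^\infty(0,1)$ identifies its inverse Fourier transform with $\e^{-\sigma\tau}\rho v(\tau)$, extended by zero to $\tau<0$. So (\ref{zen}) applies to $\rho v$, and the last integral equals $\|\rho v\|_w^2$.
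\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{sec4}

\subsection{Lower estimate of the distance to uncontrollability}
Let $0<T\le1$ and $N:=T^{-1/3}$. Let $\G$ be the Hilbert space of functions $g:(0,T)\to H$ with
\[
\|g\|_\G^2:=\int_0^Tw(T-t)\|g(t)\|^2dt<\infty .
\]
By (\ref{wbounds}) and the choice of $N$,
\begin{equation}\label{wT}
w(T-t)\ge1\quad\text{for }0<t<T,\qquad\qquad w(T-t)\le4\pi N^3\e^{2N}\quad\text{for }0<t<T/2 .
\end{equation}

Let $u_0\in H$ and $g\in\G$. Apply Proposition \ref{key} to $\tau\mapsto g(T-\tau)$, extended by zero for $\tau>T$, and call the resulting functions $f_1$ and $v$. Then
\[
\|v(T)\|_{\HH^{-s}}=\Big\|\int_T^\infty S(t-T)\,bf_1(t)\,dt\Big\|_{\HH^{-s}}\le C\|f_1\|_{L^2}\le C\e^{N/8}\|g\|_\G .
\]
Let $f_2$ be the control given by Lemma \ref{cost} for $a=u_0-v(T)$, extended by zero to $(T/2,T)$. Set $f(t):=f_1(T-t)+f_2(t)$, and let $u=u[u_0,g]$ be defined by (\ref{duhamel}).

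The difference $u(t)-v(T-t)$ is the solution with datum $a$, control $f_2$ and no source. It vanishes for $t\ge T/2$, so $u(T)=v(0)=0$. We estimate $\rho u$ on $(T/2,T)$ by Proposition \ref{key}, and on $(0,T/2)$ by (\ref{wpest}) and (\ref{wT}). This gives a constant $C_*$ with
\begin{equation}\label{lossless}
\|f\|_{L^2(0,T)}+\|\rho\,u[u_0,g]\|_\G\le C_*\e^{C_*N}\big(\|u_0\|+\|g\|_\G\big).
\end{equation}
Both $f$ and $u$ depend linearly on $(u_0,g)$.

Now suppose that $\|V\|_\rho\le(2C_*)^{-1}\e^{-C_*N}$. By (\ref{lossless}), the map
\[
g\longmapsto-(V/\rho)\,\rho\,u[u_0,g]
\]
is a contraction of $\G$ with constant $1/2$, and its fixed point satisfies $\|g\|_\G\le\|u_0\|$. The corresponding $u$ is the weak solution of (\ref{problem}). It vanishes at time $T$, and $\|f\|_{L^2}\le2C_*\e^{C_*N}\|u_0\|$.

If $T>1$, we steer the state to zero at time $1$ and switch the control off. This proves part 1 of Theorem \ref{T1} and the lower bound in part 2.

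\subsection{Upper estimate of the distance to uncontrollability}\label{upper}
We look for a positive solution of the adjoint equation on which $b$ vanishes. We first build a very accurate approximate solution, and then define $V$ by dividing the error by it. This last device is classical in counterexamples to unique continuation; see \cite{DZZ} for its use in control theory. In this subsection constants may also depend on $I$, but never on $n$ or $T$.

\emph{Step 1: two stationary profiles.} The functions
\[
\phi_-(x):=x^{\nu+2r},\qquad\phi_+(x):=x^{-\nu}-x^\nu
\]
are positive on $(0,1)$. From $\A x^a=(\nu^2-a^2)x^{a-2}$ we get
\begin{equation}\label{profiles}
\A^2\phi_-=0,\qquad\lim_{x\to0^+}x^{-\nu}\A^{1-r}\phi_-=0,\qquad\A\phi_+=0,\qquad\phi_+(1)=0 .
\end{equation}

\emph{Step 2: gluing.} We use the cutoff functions of Ehrenpreis and H\"ormander, see \cite[Section 1.4]{Hor}. Let $3l_0$ be the length of the interval $\log I$. Fix $\chi\in C^\infty(\R;[0,1])$ equal to $1$ to the left of the middle third of $\log I$, and to $0$ to the right of that third. For $n\ge1$, let $\vartheta_n$ be the uniform probability density on $[-l_0/(8n),l_0/(8n)]$, and let $\chi_n$ be the convolution of $\chi$ with $4n$ copies of $\vartheta_n$. Then $0\le\chi_n\le1$, the support of $\chi_n'$ lies in the interior of $\log I$, and $\|\chi_n\|_{C^l}\le\|\chi\|_{C^l}$. Define
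\[
\phi_n(x):=\phi_+(x)+\big(\phi_-(x)-\phi_+(x)\big)\chi_n(\log x).
\]
By (\ref{profiles}), $\phi_n\in\Sc$ and $L\phi_n$ is supported in the interior of $I$. Moreover, for every integer $l\geq 0$,
\begin{equation}\label{phin}
\phi_n\ge\min(\phi_-,\phi_+),\qquad\|\phi_n\|_{\HH^l}=\|\A^l\phi_n\|\le C_l .
\end{equation}

For any exponent $a$, the identity $\A=x^{-2}\big(\nu^2-(x\partial_x)^2\big)$ gives
\begin{equation}\label{euler}
L^n\big[x^a\chi_n(\log x)\big]=x^{a-4n}\Big[\prod_{i=0}^{2n-1}(\partial+a-2i-\nu)(\partial+a-2i+\nu)\,\chi_n\Big](\log x).
\end{equation}
Let each of the $4n$ first-order factors act on its own copy of $\vartheta_n$. Since $\vartheta_n'$ has total variation $8n/l_0$, each factor produces a measure of total variation at most $Cn$, uniformly for bounded $a$. So the bracket is the convolution of $\chi$ with a measure of total variation at most $(Cn)^{4n}$. Taking $a\in\{\nu+2r,\nu,-\nu\}$, we find a constant $B$, independent of $l$ and $n$, such that
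\begin{equation}\label{Ln}
\|L^n\phi_n\|_{C^l([0,1])}\le C_l\,n^l(Bn)^{4n}.
\end{equation}

\emph{Step 3: the approximate solution.} Let $n:=\lfloor(\e^2B^4T)^{-1/3}\rfloor$, with $T\le1$ so small that $n\ge1$. Put
\[
\varphi(x,t):=\sum_{i=0}^{n-1}\frac{(t-T)^i}{i!}L^i\phi_n(x),\qquad
\Theta:=-\varphi_t+L\varphi=\frac{(t-T)^{n-1}}{(n-1)!}L^n\phi_n .
\]
Then $\varphi(t)\in\Sc$. It equals $\phi_-$ to the left of $I$ and $\phi_+$ to the right of $I$. By Lemma \ref{trace} and (\ref{profiles}),
\begin{equation}\label{invisible}
\langle b,\varphi(t)\rangle=0,\qquad0\le t\le T .
\end{equation}
Using (\ref{Ln}), $n!\ge(n/\e)^n$, $\e B^4Tn^3\le\e^{-1}$ and $T^{-1}\le Cn^3$, we obtain
\begin{equation}\label{Theta}
\|\Theta\|_{C^l(\overline Q)}\le C_l\,n^{2l+1}T^{-l-1}\big(\e B^4Tn^3\big)^n\le C_l\,\e^{-n/2}\le C_l\exp(-cT^{-1/3}).
\end{equation}

\emph{Step 4: positivity.} Individual terms of the sum defining $\varphi$ may be large, so we estimate $\varphi$ through the formula
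\[
\varphi(t)=S(T-t)\phi_n+\int_t^TS(t'-t)\Theta(t')\,dt' .
\]
The semigroup is contractive on each $\HH^l$, and $\Theta(t)$ is supported in $I$. So (\ref{phin}) and (\ref{Theta}) give $\|\A^l\varphi(t)\|\le C_l$ for all $l$. By interior elliptic regularity, each $x$-derivative of $\varphi$ is bounded on $I\times[0,T]$ uniformly in $T$. The equation $\varphi_t=L\varphi-\Theta$ then yields, by induction on the number of time derivatives,
\begin{equation}\label{phibound}
\|\varphi\|_{C^l(I\times[0,T])}\le C_l .
\end{equation}
In particular $|\varphi-\phi_n|\le CT$ on $I\times[0,T]$. By (\ref{phin}), there is $T_1>0$ such that
\begin{equation}\label{positive}
\varphi\ge\tfrac12\min(\phi_-,\phi_+)>0\quad\text{on }(0,1)\times[0,T],\qquad\text{if }T\le T_1 .
\end{equation}

\emph{Step 5: the potential.} Set $V:=-\Theta/\varphi$. Part 1 of Theorem \ref{T2} follows from (\ref{Theta}), (\ref{phibound}) and (\ref{positive}). By construction, $\varphi_t-L\varphi=V\varphi$.

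A weak solution $u$ of (\ref{problem}) belongs to $H^1(0,T;\HH^{-s-2})$, and $\varphi$ is a polynomial in $t$ with coefficients in $\HH^{s+2}$. Hence, for almost every $t$,
\begin{equation}\label{conserved}
\frac d{dt}\langle u,\varphi\rangle=\langle u,V\varphi\rangle-\langle Vu,\varphi\rangle+f\,\langle b,\varphi\rangle=0 .
\end{equation}
The first two terms cancel because $V(t)\varphi(t)/\rho\in C_c^\infty(0,1)$, and the third vanishes by (\ref{invisible}). If $u_0\ge0$ and $u_0\neq0$, then for every control
\[
\|u(T)\|_{\HH^{-s}}\ge\frac{\langle u_0,\varphi(0)\rangle}{\|\phi_n\|_{\HH^s}}>0 .
\]
This proves Theorem \ref{T2}.

Finally, take $I=[\frac13,\frac23]$. For $T\le T_1$ we get $\D(T)\le3^m\|V\|_{L^\infty}\le C\exp(-cT^{-1/3})$. For $T>T_1$, (\ref{conserved}) holds with $\varphi:=\phi_1$ and the fixed potential $V:=-L\phi_1/\phi_1$. Thus $\D(T)\le C$, which is the required bound because $T^{-1/3}\le T_1^{-1/3}$. This completes the proof of Theorem \ref{T1}.\hfill$\square$

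\section{Comments about the cost and about a second control}\label{sec5}

\textbf{The cost for $V=0$.} As $T\to0$, the bounds in \cite{Galo} leave the cost of null controllability between $cT^{-1/2}$ and $\e^{C/T}$. Lemma \ref{cost} bounds it by $C\exp(CT^{-1/3})$. In the other direction, let $f$ steer $u_0$ to zero with $V=0$. Then $\frac d{dt}\langle u,\varphi\rangle=-\langle u,\Theta\rangle$, and (\ref{wpest}) and (\ref{Theta}) give
\[
|\langle u_0,\varphi(0)\rangle|\le C\exp(-cT^{-1/3})\big(\|u_0\|+\|f\|_{L^2}\big).
\]
Taking $u_0=\Phi_1$ and using (\ref{positive}), we see that the logarithm of the cost has order $T^{-1/3}$. This order is not new: it is the one found by Lissy \cite{Lissy} for eigenvalues growing like $k^4$. Theorem \ref{T1} shows that, for small $T$, the distance $\D(T)$ lies between two fixed negative powers of the cost.

\medskip
\noindent\textbf{One control at each endpoint.} Suppose that a second control $h\in L^2(0,T)$ acts through $u(1,t)=a_0h(t)$ and $\A u(1,t)=a_1h(t)$, with fixed $a_0,a_1\in\R$. This adds to $bf$ in (\ref{duhamel}) a term $b'h$, where
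\[
\langle b',\psi\rangle=-a_0(\A\psi)_x(1)-a_1\psi_x(1),\qquad\psi\in\Sc .
\]
Since $\langle b',\Phi_k\rangle=O(k^3)$, the function $R(z)b'$ is bounded in $H$ for $\Re z\le-1$, and Proposition \ref{wp} still applies. Our lower bound for the distance remains valid, by taking $h=0$.

The equation $\A^2\phi=0$ has a four-dimensional space of solutions. So it has a real solution $\phi_+\ne0$ with
\[
\phi_+(1)=\A\phi_+(1)=0,\qquad a_0(\A\phi_+)_x(1)+a_1(\phi_+)_x(1)=0 .
\]
This function is analytic on $(0,1]$. After shrinking $I$ and changing the sign if necessary, it is positive on $I$. It is a combination of $x^{\pm\nu}$ and $x^{2\pm\nu}$, together with $x\log x$ when $\nu=1$. Hence (\ref{Ln}) still holds; for the logarithmic term, differentiate (\ref{euler}) with respect to $a$.

Steps 2--5 of Section \ref{upper} now apply to this $\phi_+$, with (\ref{positive}) asserted only on $I\times[0,T]$. They give a potential as in part 1 of Theorem \ref{T2}, and a function $\varphi$ with $\varphi(0)\ne0$ on which both $b$ and $b'$ vanish. So $\langle u,\varphi\rangle$ is conserved for all $f$ and $h$, and $u_0=\varphi(0)$ cannot be steered to zero. With one control at each endpoint, $\log(1/\D(T))$ therefore still has exact order $T^{-1/3}$ as $T\to0$.

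\appendix
\section{Bessel functions}

Fix $\nu>0$. Facts (\ref{zeros})--(\ref{IK}) and the identities below are classical; see \cite[Chapters III, VII and XV]{Watson}. The positive zeros of $J_\nu$ are simple and satisfy
\begin{equation}\label{zeros}
j_k\asymp k,\qquad\inf_k\,(j_{k+1}-j_k)>0,\qquad|J_\nu'(j_k)|\asymp k^{-1/2}.
\end{equation}
The even entire function
\begin{equation}\label{product}
\J(\xi):=\Gamma(\nu+1)\Big(\frac2\xi\Big)^\nu J_\nu(\xi)=\prod_{k\ge1}\Big(1-\frac{\xi^2}{j_k^2}\Big)
\qquad\text{satisfies }|\J|\le1\text{ on }\R,
\end{equation}
and
\begin{equation}\label{growth}
|\J(\xi)|\le C(1+|\xi|)^{-\nu-1/2}\e^{|\Im\xi|},\qquad\xi\in\C .
\end{equation}

The modified Bessel functions satisfy $\J(i\zeta)=\Gamma(\nu+1)(2/\zeta)^\nu I_\nu(\zeta)$ and $I_\nu'K_\nu-I_\nu K_\nu'=1/\zeta$. In the sector $\Sigma:=\{\zeta\ne0:|\arg\zeta|\le3\pi/8\}$ the function $I_\nu$ has no zeros, and uniformly as $|\zeta|\to\infty$,
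\begin{equation}\label{IK}
I_\nu(\zeta)\sim\frac{\e^\zeta}{\sqrt{2\pi\zeta}},\qquad K_\nu(\zeta)\sim\sqrt{\frac\pi{2\zeta}}\,\e^{-\zeta}.
\end{equation}

We use two consequences. First, (\ref{growth}) gives $|I_\nu(\zeta x)|\le C|\zeta|^\nu\e^{\Re\zeta}$ for $\zeta\in\Sigma$ and $0<x\le1$. Hence
\begin{equation}\label{reflected}
\Big|\zeta^\nu\frac{K_\nu(\zeta)}{I_\nu(\zeta)}I_\nu(\zeta x)\Big|\le C|\zeta|^{2\nu}\e^{-\Re\zeta}\le C,\qquad\zeta\in\Sigma,\ |\zeta|\ge1 .
\end{equation}
Second, $h_\nu(\zeta)=\zeta^\nu K_\nu(\zeta)$ tends to $h_\nu(0):=2^{\nu-1}\Gamma(\nu)$ as $\zeta\to0$, and $h_\nu'(\zeta)=-\zeta h_{\nu-1}(\zeta)$. With (\ref{IK}) this gives, for $\zeta\in\Sigma$,
\begin{equation}\label{hnu}
|h_\nu(\zeta)|\le C,\qquad\text{and}\qquad|h_\nu(\zeta)-h_\nu(0)|\le C|\zeta|^2\quad\text{if }\nu>1 .
\end{equation}

\end{document}
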